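# Negative Curvature Lowers Small-loss Dynamic Regret on Geodesic Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study small-loss dynamic regret for geodesically convex losses under full information. For smooth non-negative losses on a Hadamard manifold, Hu, Wang and Abernethy (2023) proved a bound that exceeds the Euclidean one by powers of a curvature constant $\zeta\ge1$. Later work has aimed to remove such constants. We ask whether the Euclidean rate is the right target, and show that it is not. In hyperbolic space, once the diameter $D$ reaches the curvature scale and the horizon is long enough, the minimax regret is
$$\Theta\Big(\sqrt{LD(D+P_T)F_T/\zeta}+LD(D+P_T)/\zeta\Big),$$
where $L$ is the smoothness constant, $P_T$ the path length and $F_T$ the comparator loss. Thus $\zeta$ belongs in the denominator. The upper bound follows from a guarantee that holds on every complete CAT($\kappa$) space with $\kappa<0$ and depends on neither the dimension nor the diameter. The same method gives a small-loss bound for non-smooth losses, which is optimal in high dimension.

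## 1 Introduction

In online convex optimization (OCO), a learner repeatedly commits to a decision and then pays a convex loss. Many decision spaces are curved; hyperbolic space, for instance, is a standard home for hierarchical data. The appropriate losses there are geodesically convex (gsc-convex). Negative curvature is usually treated as a cost in this setting, and an algorithm is considered successful if it recovers the Euclidean guarantee.

**Table 1:** Summary of bounds. The Riemannian rows are for constant curvature $-1/\rho^2$ and $D\ge\rho$, so that $\zeta=\Theta(D/\rho)$. We put $\Lambda=D+P_T$ and omit $\log\log T$ factors from earlier results.

| Losses | Source | Dynamic regret |
|---|---|---|
| $L$-smooth | Hu et al. (2023) | $O(\sqrt{\zeta LD\Lambda F_T}+\zeta LD\Lambda)$ |
| | Euclidean, Zhao et al. (2020) | $O(\sqrt{LD\Lambda F_T}+LD\Lambda)$ |
| | **Corollary 1, Theorem 3** | $\Theta(\sqrt{LD\Lambda F_T/\zeta}+LD\Lambda/\zeta)$ |
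| $G$-Lipschitz | Hu et al. (2023) | $O(G\sqrt{\zeta D\Lambda T})$ |
| | Euclidean, Zhang et al. (2018) | $O(G\sqrt{D\Lambda T})$ |
| | **Corollary 1**, tight in high dimension | $O(G\sqrt{D\Lambda T/\zeta}+\sqrt{G\Lambda F_T}+G\Lambda)$ |

Let $\mathcal N$ be a gsc-convex subset of a geodesic metric space $\mathcal M$. For decisions $x_t\in\mathcal N$, non-negative losses $f_t$ and arbitrary comparators $u_t\in\mathcal N$, write
$$\text{D-Regret}_T=\sum_{t=1}^Tf_t(x_t)-F_T,\qquad F_T=\sum_{t=1}^Tf_t(u_t),\qquad P_T=\sum_{t=2}^Td(u_t,u_{t-1}).$$
Hu et al. (2023) bound the regret in terms of $F_T$ and $P_T$ when the losses are smooth and non-negative on all of a Hadamard manifold. Their bound grows with $\zeta=\sqrt{-\kappa}D\coth(\sqrt{-\kappa}D)$, where $\kappa$ bounds the curvature from below and $D$ is the diameter of $\mathcal N$. Their lower bound, however, is built on a flat manifold. This leaves room for the opposite effect: *can negative curvature make the small-loss problem easier than it is in Euclidean space?*

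A special case suggests that it can. Take curvature $-1$, suppose one point has zero loss in every round, and play the common zero of the past losses that is nearest to a fixed point $o$. The hyperbolic Pythagorean inequality gives
$$\ln\cosh d(o,x_{t+1})\ge\ln\cosh d(o,x_t)+\ln\cosh d(x_t,x_{t+1}).$$
A globally smooth function on this space grows at most linearly, so $f_t(x_t)=O(L\ln\cosh d(x_t,x_{t+1}))$. The total loss is therefore $O(LD)$, whereas the Euclidean answer is $\Theta(LD^2)$.

The standard tools lose this gain when $F_T>0$. Gradient and proximal steps use a squared-distance potential, which costs $D^2$. Exponential weights over a cover also costs $D^2$, even in the hyperbolic plane, because the range of the losses and the log-size of the cover are both linear in $D$. The potential $\ln\cosh d(o,\cdot)$ has the right size, but it is almost linear along rays from $o$, so following the regularized leader with it is unstable.

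Our remedy is to average over the *strength* of this regularizer. Negative curvature makes it strongly convex in every direction but one, and a single random scalar stabilizes the remaining direction. Our contributions are the following.

- We give an algorithm with total loss at most $(1+15\eta G)\big(F_T+2(d(o,u_T)+P_T)/\eta\big)$ for every step size $\eta$, where $G$ measures the regularity of the losses. It needs no diameter bound, no lower curvature bound and no manifold structure.
- On bounded domains we obtain the bounds of Table 1 without knowing $T$, $F_T$ or $P_T$, and without logarithmic factors.
- We prove matching lower bounds. We also show that the gain is not explained by the smaller supply of smooth functions on a curved space.

## 2 Preliminaries

**Protocol.** In round $t$ the learner picks $x_t\in\mathcal N$ and then observes the whole function $f_t$. Our algorithms are deterministic, so the losses may be chosen adaptively.

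**Geodesic metric spaces.** A geodesic space is CAT($-1/\rho^2$) if its triangles are at least as thin as those of the hyperbolic plane of curvature $-1/\rho^2$ (Bridson and Haefliger, 1999). Examples are Hadamard manifolds with sectional curvature at most $-1/\rho^2$, and metric trees, for which $\rho>0$ is arbitrary.

Take $\rho=1$, let $\ell=d(x,y)>0$, and let $z_\theta$ be the point of the geodesic $[x,y]$ at distance $\theta\ell$ from $x$. Comparison with the hyperbolic and Euclidean planes gives, for every point $w$,
$$\cosh d(w,z_\theta)\le\frac{\sinh((1-\theta)\ell)\cosh d(w,x)+\sinh(\theta\ell)\cosh d(w,y)}{\sinh\ell},\tag{1}$$
$$d(w,z_\theta)^2\le(1-\theta)d(w,x)^2+\theta d(w,y)^2-\theta(1-\theta)\ell^2.\tag{2}$$

**Functions.** A function is gsc-convex if it is convex along geodesics. For $f:\mathcal N\to\mathbb R$, let $|\nabla f|(x)$ be the limit, as $r\downarrow0$, of the Lipschitz constant of $f$ on the ball of radius $r$ about $x$ in $\mathcal N$. For a $C^1$ function on a manifold this is at most $\|\nabla f(x)\|$.

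On a manifold, $f$ is $L$-gsc-smooth if $\|\Gamma_y^x\nabla f(y)-\nabla f(x)\|\le Ld(x,y)$, where $\Gamma$ is parallel transport. This implies
$$\big|f(y)-f(x)-\langle\nabla f(x),\mathrm{Exp}_x^{-1}y\rangle\big|\le\tfrac L2d(x,y)^2.\tag{3}$$

## 3 Related Work

### 3.1 OCO in Euclidean Space

**Dynamic and small-loss regret.** Zinkevich (2003) introduced path-length bounds, and Zhang et al. (2018) reached the optimal rate by aggregating step sizes. Srebro et al. (2010) derived small-loss bounds from the self-bounding property of smooth functions. Zhao et al. (2020) extended them to dynamic regret, and Jacobsen and Cutkosky (2023) to unbounded domains. These small-loss bounds are at least quadratic in the size of the domain or comparator when $F_T=0$.

**Perturbation and work functions.** Stabilizing the leader by a random perturbation follows Kalai and Vempala (2005). Work functions come from metrical task systems (Borodin et al., 1992). The closest relative of our algorithm is the functional Steiner point of Sellke (2020), which averages minimizers of a work function under random *linear* perturbations in order to chase convex bodies. Hyperbolic space has no non-constant affine functions, and we perturb one scalar instead. Mhaisen and Iosifidis (2025) also obtain dynamic regret by limiting the memory of the regularized leader.

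### 3.2 Online Learning and Curvature on Riemannian Manifolds

Wang et al. (2021) analyze Riemannian online gradient descent. Hu et al. (2023) and Wang et al. (2023) prove adaptive dynamic bounds that grow with $\zeta$; see also the monograph of Wang and Shi (2026). Roux et al. (2025) remove $\zeta$ from optimistic bounds through implicit updates. With zero hints and self-bounding, their Theorem 1 gives the Euclidean small-loss rate. Sahinoglu and Shahrampour (2025) obtain Euclidean rates for the smaller class of horospherically convex losses.

Offline, negative curvature increases the first-order complexity of gsc-convex optimization (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2023; Criscitiello, 2026; Wu et al., 2026). Criscitiello and Kim (2025) obtain rates faster than the Euclidean ones in hyperbolic space, for horospherically convex objectives. We know of no earlier regret bound for general gsc-convex losses that falls below the Euclidean minimax small-loss rate.

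Criscitiello and Boumal (2023, Proposition 13) show that a globally smooth gsc-convex function on hyperbolic space grows at most linearly away from its minimizer. Lemma 1(a) is a variant of that observation.

## 4 Diameter-free Bound on Negatively Curved Spaces

We begin with a fixed step size. Proofs for this section are in Appendix A.

**Assumption 1.** $\mathcal M$ is a complete CAT($-1/\rho^2$) space, and $\mathcal N\subseteq\mathcal M$ is non-empty, closed and gsc-convex.

**Assumption 2.** Each $f_t:\mathcal N\to[0,\infty)$ is gsc-convex and $G$-Lipschitz, and satisfies $\rho|\nabla f_t|^2\le Gf_t$.

The second assumption covers both classes in Table 1.

**Lemma 1.** *Let $f$ be gsc-convex on $\mathcal N$.*

*(a) Let $\mathcal M$ be a Hadamard manifold of dimension at least two with sectional curvature at most $-1/\rho^2$. If $f$ is $L$-gsc-smooth and non-negative on $\mathcal M$, it satisfies Assumption 2 with $G=9L\rho$.*

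*(b) If $f$ is $G$-Lipschitz and non-negative on $\mathcal N$, then $f+G\rho$ satisfies Assumption 2.*

Fix $o\in\mathcal N$ and define the 1-Lipschitz gsc-convex regularizer
$$\phi(x)=\rho\ln\cosh\big(d(o,x)/\rho\big).$$
Our algorithm, TETHER, maintains a work function $W_t(x)$: the least cost, in loss and movement, of a comparator path that ends at $x$. It pulls the endpoint toward $o$ with each strength $s\in[1,2]$ and plays the Fréchet mean of the results.

> **Algorithm 1** (TETHER: Expert Algorithm)
>
> **Data:** a step size $\eta>0$. Set $W_0=0$. For $t=1,2,\dots$:
> 1. For $s\in[1,2]$, let $y_t(s)=\arg\min_{y\in\mathcal N}\{W_{t-1}(y)+s\phi(y)\}$.
> 2. Play $x_t=\arg\min_{x\in\mathcal N}\int_1^2d(x,y_t(s))^2\,ds$.
> 3. Observe $f_t$ and set $W_t(x)=\inf_{z\in\mathcal N}\{W_{t-1}(z)+\eta f_t(z)+2d(z,x)\}$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\eta>0$ and all $u_1,\dots,u_T\in\mathcal N$, Algorithm 1 satisfies*
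$$\sum_{t=1}^Tf_t(x_t)\le(1+15\eta G)\Big(F_T+\frac{2\,(d(o,u_T)+P_T)}{\eta}\Big).$$

**Proof sketch.** Choose units so that $\rho=G=1$; Lemmas 2–4 are stated in these units. In them, $W:\mathcal N\to[0,\infty)$ is continuous and gsc-convex, and $f$ satisfies Assumption 2. We add $f$ to $W$ gradually and follow the regularized minimizer.

**Lemma 2.** *For $(s,\tau)\in[1,2]\times[0,\eta]$, the function $W+\tau f+s\phi$ has a unique minimizer $y(s,\tau)$, which is Lipschitz in $(s,\tau)$. Put $y=y(s,\tau)$, $y'=y(s',\tau')$, $\ell=d(y,y')$ and $\Delta=\phi(y')-\phi(y)$. Then, reading $\ell/\sinh\ell$ as $1$ at $\ell=0$,*
$$\frac{\ell}{\sinh\ell}\,(\ell^2-\Delta^2)\le-(s'-s)\Delta-(\tau'-\tau)\big(f(y')-f(y)\big).\tag{4}$$

Inequality (4) controls movement along the level sets of $\phi$. It also shows that the path $s\mapsto y(s,\tau)$ is nearly a geodesic, however long it is. The instability across level sets turns out to be the Dirichlet energy of $f$ along this path. Convexity bounds that energy by the values of $f$, with no reference to the length.

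**Lemma 3.** *Let $c:[1,2]\to\mathcal N$ be Lipschitz, with speed $|\dot c|(s)=\limsup_{h\to0}d(c(s+h),c(s))/|h|$. Let $\alpha\ge0$ be bounded and measurable, and suppose*
$$\int_{s_1}^{s_2}\alpha\,ds\le d(c(s_1),c(s_2))\ \text{ for all }s_1\le s_2,\qquad|\dot c|^2\le\alpha^2+\alpha\ \text{ a.e.}\tag{5}$$
*Then $q=f\circ c$ satisfies, with the convention $0/0=0$,*
$$\int_1^2\frac{\dot q^2}{\alpha}\,ds\le2\int_1^2q\,ds+6q(1)+6q(2).$$

Together these lemmas charge the loss of one round to increases in regularized optimal values.

**Lemma 4.** *Let $\delta(s)=\min(W+\eta f+s\phi)-\min(W+s\phi)$. Then*
$$\int_1^2f(y(s,0))\,ds\le\Big(\frac1\eta+3\Big)\int_1^2\delta(s)\,ds+6\delta(1)+6\delta(2).$$

For each $s$ these increases telescope over the rounds, which gives Theorem 1.

**Remark 1.** The theorem allows $\mathcal N=\mathcal M$. For losses as in Lemma 1(a) and $\epsilon\in(0,1]$, the step size $\eta=\epsilon/(15G)$ gives total loss
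$$(1+\epsilon)F_T+O\big(L\rho\,(d(o,u_T)+P_T)/\epsilon\big)$$
against all comparator sequences at once. No guarantee linear in $d(o,u_T)$ is possible for smooth losses in Euclidean space, even on the line with $F_T=P_T=0$ (Theorem 3).

## 5 Small-loss Bound on Negatively Curved Spaces

The best step size depends on $F_T$ and $P_T$. On a bounded domain it can be learned at the cost of a constant factor.

**Assumption 3.** The diameter of $\mathcal N$ is at most $D$.

**Meta algorithm.** Following Zhang et al. (2018) and Hu et al. (2023), we combine experts with different step sizes using Hedge and the Fréchet mean. A doubling schedule on the observed loss handles $F_T$. The index of the best expert then depends only on the path length, which avoids a $\log\log T$ factor.

> **Algorithm 2** (TETHER: Meta Algorithm)
>
> For epochs $j=0,1,\dots$:
> 1. Start fresh copies of Algorithm 1 with $\eta_i=2^{i-j}/G$ for $i=0,\dots,j$. Set weights proportional to $2^{-i}$, and let $\beta=2^{-j}/(GD)$.
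> 2. In round $t$, collect their decisions $x_{t,i}$ and play $x_t=\arg\min_{x\in\mathcal N}\sum_iw_{t,i}d(x,x_{t,i})^2$.
> 3. Pass $f_t$ to every copy. Record $\hat\ell_t=\sum_iw_{t,i}f_t(x_{t,i})$ and set $w_{t+1,i}\propto w_{t,i}e^{-\beta f_t(x_{t,i})}$.
> 4. End the epoch if its total of $\hat\ell_t$ exceeds $4^jGD$. Otherwise return to step 2.

**Theorem 2.** *Under Assumptions 1–3, there is a universal constant $C$ such that, for all $T$ and all comparator sequences, Algorithm 2 satisfies*
$$\text{D-Regret}_T\le C\Big(\sqrt{G(D+P_T)F_T}+G(D+P_T)\Big).$$

The proof is in Appendix B. Adding a constant to the losses does not change the regret, so Lemma 1 gives the following.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold.*

*(a) For smooth losses as in Lemma 1(a),*
$$\text{D-Regret}_T=O\Big(\sqrt{L\rho(D+P_T)F_T}+L\rho(D+P_T)\Big).$$

*(b) For Lipschitz losses as in Lemma 1(b),*
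$$\text{D-Regret}_T=O\Big(\sqrt{G(D+P_T)F_T}+G(D+P_T)+G\sqrt{\rho(D+P_T)T}\Big).$$

**Remark 2.** In constant curvature with $D\ge\rho$, we have $\rho=\Theta(D/\zeta)$. Part (a) then improves the two terms of Hu et al. (2023) by factors $\zeta$ and $\zeta^2$. It improves the two Euclidean terms by factors $\sqrt\zeta$ and $\zeta$.

**Remark 3.** In part (b), the learner may first subtract $\inf_{\mathcal N}f_t$ from each loss. Then $F_T\le GDT$, so for $\rho\le D$ the bound is never worse than $O(G\sqrt{D(D+P_T)T})$. On a metric tree one may take $\rho=D/T$. The last term is then absorbed, leaving a pure small-loss bound without smoothness, whatever the degrees of the tree.

## 6 Lower Bounds on Manifolds

The following results apply to every learner, including randomized ones and those that play outside $\mathcal N$. The losses are drawn independently of the learner, and the stated constraints hold for every draw. Proofs are in Appendix C.

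**Theorem 3.** *Let $\mathcal M$ be a Hadamard manifold with sectional curvature at least $-1/\rho^2$, where $\rho=\infty$ is allowed. Let $\mathcal N$ be compact and gsc-convex with diameter $D>0$, and put $r=\min\{\rho,D/4\}$. Let $L>0$, $F,P\ge0$ and $T\ge\max\{1+P/D,\,6F/(LrD)\}$.*

*There are random losses that are non-negative, gsc-convex, $L$-gsc-smooth and $(Lr/2)$-Lipschitz on $\mathcal M$, and comparators with $F_T\le F$ and $P_T\le P$, such that*
$$\mathbb E[\text{D-Regret}_T]=\Omega\Big(\sqrt{Lr(D+P)F}+Lr(D+P)\Big).$$

In hyperbolic space, this matches Corollary 1(a) on every compact gsc-convex set with $D\ge\rho$, in every dimension at least two. With $\rho=\infty$, it shows that the Euclidean smooth rate in Table 1 is optimal. With $L=2G/r$, it gives the first two terms of Corollary 1(b). The third term is necessary in high dimension.

**Theorem 4.** *Let $P\ge0$ and $T\ge1+P/D$. Let $\mathcal N$ be a ball of diameter $D\ge\rho$ in a hyperbolic space of curvature $-1/\rho^2$ and dimension greater than $T$. There are random non-negative, gsc-convex, $G$-Lipschitz losses, and comparators with $F_T=0$ and $P_T\le P$, such that*
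$$\mathbb E[\text{D-Regret}_T]\ge G\sqrt{\rho(D+P)T/18}.$$

**Remark 4.** The gradient bound of Lemma 1(a) does not by itself explain the gain. Consider the Euclidean cube $[0,4\rho]^m$, whose diameter is $D=4\rho\sqrt m$. Run the construction of Theorem 3 on each coordinate in turn, with $P=0$ and loss budget $F/m$. The losses are $L$-smooth and $(L\rho/2)$-Lipschitz. Yet for large $T$ the regret is
$$\Omega\big(m(\sqrt{L\rho^2F/m}+L\rho^2)\big)=\Omega\big(\sqrt{LD^2F}+LD^2\big).$$

**Remark 5.** A few gradients per round do not suffice for a deterministic learner. Take a ball of diameter $D\ge128$ in hyperbolic space of curvature $-1$. For each deterministic first-order method, Criscitiello and Boumal (2023, Theorem 7) construct a globally $L$-smooth gsc-convex $f$, minimized in the ball, on which the first $\Omega(D/\log D)$ queries all have gap $\Omega(LD/\log^2D)$. Setting every $f_t=f-\min f$ gives $F_T=P_T=0$. Regret $O(LD)$ therefore requires $\Omega(D/\log^3D)$ queries per round.

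## 7 Conclusion

Under full information, strictly negative curvature lowers the minimax small-loss dynamic regret: the curvature scale $\rho$ replaces one factor of the diameter. Our results concern regret only. Computing $y_t(s)$ is a gsc-convex program over $\mathcal N^t$, and we do not know whether the same rate is attainable with a per-round cost independent of $t$. It also remains open whether a similar gain holds on higher-rank symmetric spaces, such as positive definite matrices of determinant one and size at least three.

## Appendix A. Omitted Proof for Section 4

### A.1 Proof of Lemma 1

Part (b) holds because $\rho|\nabla f|^2\le\rho G^2\le G(f+G\rho)$.

For part (a), apply (3) at $y=\mathrm{Exp}_x(-\nabla f(x)/L)$ and use $f(y)\ge0$. This gives the self-bounding property $\|\nabla f\|^2\le2Lf$, as in Hu et al. (2023). It remains to show $\|\nabla f\|\le9L\rho$, and by rescaling we may take $\rho=1$.

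Fix $x$ and put $g=\nabla f(x)$. Choose orthonormal $v_1,v_2$ with $\langle g,v_i\rangle=\|g\|/\sqrt2$. Let $a=2\sqrt2$ and $y_i=\mathrm{Exp}_x(av_i)$. Let $z$ be the midpoint of $[y_1,y_2]$, whose length is $\ell\le2a$.

By Lemma 6(a), $2\cosh^2(\ell/2)\ge\cosh\ell\ge\cosh^2a$. Hence (1) gives
$$\cosh d(x,z)\le\frac{\cosh a}{\cosh(\ell/2)}\le\sqrt2<\cosh1,$$
and (3) yields $f(z)\le f(x)+\|g\|+L/2$.

On the other hand, (3) at $x$ gives $f(y_i)\ge f(x)+2\|g\|-4L$. Applying (3) at $z$ toward both endpoints then gives
$$f(z)\ge\frac{f(y_1)+f(y_2)}2-\frac{L\ell^2}8\ge f(x)+2\|g\|-8L.$$
Comparing the two bounds, $\|g\|\le8.5L$. ∎

### A.2 Proof of Lemma 2

Since $W,f\ge0$, the objective tends to infinity with $d(o,\cdot)$. It therefore has a minimizer, by Lemma 5(b). Every minimizer $y$ satisfies $\phi(y)\le W(o)+\eta f(o)$. So all minimizers, for all parameters, lie in one ball about $o$ of some radius $R>0$. On this ball $\phi$ is $(\tanh R)$-Lipschitz.

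Let $y,y'$ be any minimizers for $(s,\tau)$ and $(s',\tau')$. Inequality (4) is trivial if $\ell=0$, so assume $\ell>0$. Put $U=W+\tau f$ and compare $y$ with the point $z_\theta$ of $[y,y']$. Optimality of $y$, convexity of $U$, and (1) with $w=o$ give
$$0\le\theta\big(U(y')-U(y)\big)+s\ln\frac{\sinh((1-\theta)\ell)+e^{\Delta}\sinh(\theta\ell)}{\sinh\ell}.$$
Divide by $\theta$ and let $\theta\downarrow0$. After rearranging,
$$(U+s\phi)(y')-(U+s\phi)(y)\ge sB(\Delta),\qquad B(\Delta):=\Delta+\frac{\ell}{\sinh\ell}\big(\cosh\ell-e^{\Delta}\big).$$
The function $B$ is concave and vanishes at $\pm\ell$. Since $|\Delta|\le\ell$, we have $B(\Delta)\ge0$, so the factor $s\ge1$ can be dropped.

Add the same inequality with the two minimizers exchanged. The left sides sum to the right side of (4). The right sides sum to
$$B(\Delta)+B(-\Delta)=\frac{2\ell}{\sinh\ell}(\cosh\ell-\cosh\Delta)\ge\frac{\ell}{\sinh\ell}(\ell^2-\Delta^2).$$
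This proves (4).

Finally, $\ell\le2R$ and $|\Delta|\le\ell\tanh R$, so (4) implies
$$\frac{2R\,(1-\tanh^2R)}{\sinh2R}\,\ell\le|s'-s|+|\tau'-\tau|.$$
This gives uniqueness and Lipschitz continuity. The value of this Lipschitz constant is never used. ∎

### A.3 Proof of Lemma 3

At almost every point where $\alpha=0$, condition (5) gives $|\dot c|=0$ and hence $\dot q=0$. Put $\psi=(\dot q)_+^2/\alpha$ and $M=q(2)$. We will prove
$$\int_1^2\psi\,ds\le\int_1^2q\,ds+6M.\tag{6}$$
The hypotheses are invariant under reversing the curve. Adding (6) for the two orientations therefore proves the lemma.

**Step 1: comparison with a geodesic.** Fix $1\le s_1<s_2\le2$. On $(s_1,s_2)$ define
$$a(s)=d(c(s),c(s_2)),\qquad E=1+2\alpha+2\dot a,\qquad m(s)=\frac{(q(s_2)-q(s))_+}{a(s)}.$$
Since $a$ is Lipschitz and $a(s_2)=0$, the first condition in (5) gives
$$\int_{s_1}^{s_2}E\,ds=s_2-s_1+2\int_{s_1}^{s_2}\alpha\,ds-2a(s_1)\le s_2-s_1.\tag{7}$$
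We claim that, almost everywhere on $(s_1,s_2)$,
$$E\ge0\qquad\text{and}\qquad\sqrt\psi\le\sqrt\alpha\,m+\sqrt{qE}.\tag{8}$$

Let $s$ be a Lebesgue point of $\alpha$ at which $a$ and $q$ are differentiable and the speed bound holds. If $\alpha(s)=0$, then $\dot a=\dot q=0$ and (8) is clear.

Otherwise $a(s)\ge\int_s^{s_2}\alpha>0$. For small $h>0$, let $z$ be the point of $[c(s),c(s_2)]$ at distance $\alpha(s)h$ from $c(s)$, and put $\theta=\alpha(s)h/a(s)$. By (2) and the speed bound,
$$\begin{aligned}d(c(s+h),z)^2&\le d(c(s+h),c(s))^2+\theta\big(a(s+h)^2-a(s)^2\big)+\theta^2a(s)^2\\&\le h^2\big(|\dot c|^2+2\alpha\dot a+\alpha^2+o(1)\big)\le h^2\big(\alpha E+o(1)\big).\end{aligned}$$
In particular $E\ge0$. Convexity gives $f(z)\le q(s)+\alpha mh$. Both $z$ and $c(s+h)$ tend to $c(s)$, where $|\nabla f|\le\sqrt{q(s)}$. Hence
$$q(s+h)\le q(s)+h\big(\alpha m+\sqrt{q\alpha E}+o(1)\big),$$
which proves (8).

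**Step 2: the set $\{q\le M\}$.** Take $[s_1,s_2]=[1,2]$, and let $b(s)=\int_s^2\alpha\le a(s)$. Since $f$ is non-negative and 1-Lipschitz, $m\le\min\{1,M/b\}$. Changing variables from $s$ to $b$,
$$\int_1^2\alpha m^2\,ds\le\int_0^\infty\min\{1,M/b\}^2\,db=2M.$$
On $\{q\le M\}$, (8) gives $\psi\le2\alpha m^2+2ME$. With (7), we obtain $\int_{\{q\le M\}}\psi\,ds\le6M$.

**Step 3: the set $\{q>M\}$.** For $\lambda\ge M$, the set $\{s\in(1,2):q(s)>\lambda\}$ is a countable disjoint union of intervals $(s_1,s_2)$, each with $q(s_2)\le\lambda$. Apply Step 1 to each interval. There $m=0$, so $\psi/q\le E$. Summing (7) over the intervals gives
$$\int_{\{q>\lambda\}}\frac{\psi}{q}\,ds\le\big|\{q>\lambda\}\big|.$$
Substitute $\lambda=\max\{\mu,M\}$ and integrate over $\mu\in(0,\infty)$. Since
$$\int_0^\infty\mathbf 1\{q>\max\{\mu,M\}\}\,d\mu=q\,\mathbf 1\{q>M\},$$
we get $\int_{\{q>M\}}\psi\,ds\le\int_{\{q>M\}}q\,ds$. Together with Step 2, this proves (6). ∎

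### A.4 Proof of Lemma 4

Define
$$V(s,\tau)=\min(W+\tau f+s\phi),\qquad p(s,\tau)=\phi(y(s,\tau)),\qquad q(s,\tau)=f(y(s,\tau)).$$
The function $V$ is a minimum of affine functions of $(s,\tau)$, so it is concave, with supergradient $(p,q)$. By Lemma 2, $(p,q)$ is Lipschitz. Thus $V$ is $C^1$ with gradient $(p,q)$, and
$$\delta(s)=\int_0^\eta q(s,\tau)\,d\tau.\tag{9}$$

By Rademacher's theorem, $(p,q)$ is differentiable almost everywhere. At an interior point of differentiability, the Hessian of $V$ is symmetric and negative semidefinite. Write
$$\alpha=-\partial_sp,\qquad\chi=-\partial_sq=-\partial_\tau p,\qquad\gamma=-\partial_\tau q.$$
Then $\alpha,\gamma\ge0$, and $\chi=0$ whenever $\alpha=0$. Also $Q:=\gamma-\chi^2/\alpha\ge0$, with $0/0=0$.

**Movement along level sets.** From such a point, move the parameters in the direction $(-\chi/\alpha,1)$. In this direction $p$ has derivative $0$ and $q$ has derivative $-Q$. Let
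$$\sigma=\limsup_{h\downarrow0}\frac{d\big(y(s-h\chi/\alpha,\tau+h),\,y(s,\tau)\big)}h.$$
Dividing (4) by $h^2$ and letting $h\downarrow0$ gives $\sigma^2\le Q$. The bound $|\nabla f|\le\sqrt f$ gives $Q\le\sqrt q\,\sigma$. Therefore $Q\le q$, that is,
$$\gamma\le q+\frac{(\partial_sq)^2}{\alpha}\qquad\text{a.e.}\tag{10}$$

**Movement across level sets.** Fix $\tau$, and let $c(s)=y(s,\tau)$ and $\alpha=-\partial_sp(\cdot,\tau)\ge0$. The first condition in (5) holds because $\phi$ is 1-Lipschitz. For the second, apply (4) with $\tau'=\tau$ and $s'=s+h$, divide by $h^2$, and let $h\to0$. Wherever $p(\cdot,\tau)$ is differentiable, this gives $|\dot c|^2-\alpha^2\le\alpha$.

Lemma 3 and (10) now show that, for almost every $\tau$,
$$\int_1^2\gamma\,ds\le3\int_1^2q(s,\tau)\,ds+6q(1,\tau)+6q(2,\tau).\tag{11}$$

**Integration.** For each $s$, the function $q(s,\cdot)$ is Lipschitz and non-increasing. Hence $q(s,0)\le q(s,\tau')+\int_0^\eta\gamma(s,\tau)\,d\tau$ for all $\tau'\in[0,\eta]$. Averaging over $\tau'$ and using (9),
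$$q(s,0)\le\frac{\delta(s)}\eta+\int_0^\eta\gamma(s,\tau)\,d\tau.$$
Integrate over $s\in[1,2]$, then apply (11) and (9). ∎

### A.5 Proof of Theorem 1

Divide distances by $\rho$ and losses by $G\rho$, and multiply $\eta$ by $G$. The decisions are unchanged and both sides of the claim scale equally. So assume $\rho=G=1$.

Each $W_t$ is non-negative and 2-Lipschitz. It is gsc-convex by induction, being the partial infimum of a jointly gsc-convex function (Lemma 5(a)). By Lemma 2, $y_t(s)$ is well defined and continuous in $s$. By Lemma 5(c), $x_t$ is well defined and $f_t(x_t)\le\int_1^2f_t(y_t(s))\,ds$.

Let $v_t(s)=\min(W_t+s\phi)$, so that $v_0=0$. Since $s\phi$ is 2-Lipschitz, $\inf_x\{2d(z,x)+s\phi(x)\}=s\phi(z)$. Consequently
$$v_t(s)=\min(W_{t-1}+\eta f_t+s\phi).$$
Apply Lemma 4 with $W=W_{t-1}$ and $f=f_t$, for which $\delta=v_t-v_{t-1}$. Summing over $t$,
$$\sum_{t=1}^Tf_t(x_t)\le\Big(\frac1\eta+3\Big)\int_1^2v_T(s)\,ds+6v_T(1)+6v_T(2).\tag{12}$$

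Put $u_{T+1}=u_T$. The update gives $W_t(u_{t+1})\le W_{t-1}(u_t)+\eta f_t(u_t)+2d(u_t,u_{t+1})$, so $W_T(u_T)\le\eta F_T+2P_T$. Hence, for every $s\in[1,2]$,
$$v_T(s)\le\eta F_T+2P_T+2d(o,u_T).$$
The coefficients in (12) sum to $1/\eta+15$, which proves the theorem. ∎

## Appendix B. Omitted Proof for Section 5

### B.1 Proof of Theorem 2

Divide distances by $D$ and losses by $GD$. The assumptions then hold with $G=D=1$ and a rescaled $\rho$. By Lemma 5(c), it suffices to bound $\mathcal R=\sum_t\hat\ell_t-F_T$.

Let $J$ be the epoch containing round $T$. For $j\le J$, let $I_j$ consist of the rounds of epoch $j$ up to time $T$, with the last of them removed. Each removed round contributes at most $1$ to $\mathcal R$, and $\sum_{t\in I_j}\hat\ell_t\le4^j$. Let $F^{(j)}$ and $P^{(j)}$ be the loss and path length of the comparator within $I_j$. Put $\Lambda_j=1+P^{(j)}$ and $\Lambda=1+P_T$.

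If $F^{(j)}>4^j$, the contribution of $I_j$ is negative. Otherwise, consider expert $i$, whose initial weight is at least $2^{-i-1}$. Lemma 7 gives
$$\sum_{t\in I_j}\big(\hat\ell_t-f_t(x_{t,i})\big)\le2^j(i+1)\ln2+2^{j-1}\le2\cdot2^{i+j}.$$
Theorem 1 with $\eta=2^{i-j}$ gives
$$\sum_{t\in I_j}f_t(x_{t,i})-F^{(j)}\le15\cdot2^{i+j}+2\cdot2^{j-i}\Lambda_j+30\Lambda_j.$$
Choose $i=\min\{j,\lceil\log_4\Lambda_j\rceil\}$. Then $2^i\le2\sqrt{\Lambda_j}$ and $2^{j-i}\Lambda_j\le2^j\sqrt{\Lambda_j}+\Lambda_j$. Including its removed round, epoch $j$ contributes at most
$$36\cdot2^j\sqrt{\Lambda_j}+32\Lambda_j+1\le69\cdot2^j\sqrt\Lambda+32P^{(j)}.$$
Summing over epochs, $\mathcal R\le138\cdot2^J\sqrt\Lambda+32\Lambda$.

If $J\ge1$, epoch $J-1$ was completed, so $4^{J-1}\le\sum_t\hat\ell_t=F_T+\mathcal R$. Whether or not $J=0$, it follows that
$$\mathcal R\le276\sqrt{\Lambda(F_T+\mathcal R)}+170\Lambda.$$
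We may assume $\mathcal R\ge0$. Using $276\sqrt{\Lambda\mathcal R}\le\mathcal R/2+276^2\Lambda/2$, we get $\mathcal R=O(\sqrt{\Lambda F_T}+\Lambda)$. Restoring the units completes the proof. ∎

## Appendix C. Omitted Proof for Section 6

Both proofs use the block reduction of Zhang et al. (2018). Let $k=1+\lfloor P/D\rfloor$, so that $k\ge(D+P)/(2D)$. A comparator that is constant on each of $k$ blocks has path length at most $P$. In any rounds left over, the loss is zero and the comparator stays put.

### C.1 Proof of Theorem 3

Choose $a^+,a^-\in\mathcal N$ at distance $D$. Let $h(z)=z^2/2$ for $z\le r$, and $h(z)=rz-r^2/2$ for $z>r$. Define
$$f^\pm=\tfrac L2\,h\big(d(\cdot,a^\pm)\big).$$
These functions are non-negative, gsc-convex, $C^1$ and $(Lr/2)$-Lipschitz.

At distance $z\notin\{0,r\}$ from the center, the radial Hessian eigenvalue lies in $[0,L/2]$. By Lemma 6(b), the other eigenvalues are non-negative and at most
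$$\frac L2\cdot\frac{\min\{z,r\}}\rho\coth\frac z\rho\le\frac L2\coth1<L,$$
with the limiting interpretation when $\rho=\infty$. A geodesic meets the excluded distances only finitely often, so $f^\pm$ is $L$-gsc-smooth.

Since $h(z)\ge rz-r^2/2$ for all $z$, the triangle inequality gives
$$\tfrac12(f^++f^-)\ge b:=\tfrac L4r(D-r)\ge\tfrac3{16}LrD\qquad\text{on }\mathcal M.$$
In each active round let $f_t=f^{\epsilon_t}$, with independent uniform signs $\epsilon_t$. Any learner then has expected loss at least $b$ in that round.

First use $k$ active rounds and take $u_t=a^{\epsilon_t}$. Then $F_T=0$ and the expected regret is at least $kb$. If $F<kb$, this already proves the theorem.

If $F\ge kb$, use instead $k$ blocks of length $n=\lfloor F/(kb)\rfloor\ge F/(2kb)$. They fit in the horizon because $kn\le F/b\le6F/(LrD)$. Let $u^\pm$ be the point of $[a^+,a^-]$ at distance $r$ from $a^\pm$. Direct evaluation gives
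$$f^{\epsilon}(u^{\epsilon'})=b-\epsilon\epsilon'b',\qquad b'=\tfrac L4r(D-2r)\ge\tfrac23b.$$
In each block, let the comparator follow the majority sign. Its loss there is $nb-b'|\sum_t\epsilon_t|$, so $F_T\le knb\le F$. By Khintchine's inequality, the expected regret is at least
$$kb'\sqrt{n/2}\ge\tfrac13\sqrt{kbF}\ge\tfrac16\big(\sqrt{kbF}+kb\big).$$
Since $kb=\Omega(Lr(D+P))$, the theorem follows. ∎

### C.2 Proof of Theorem 4

We use distances to totally geodesic subspaces as losses, an idea of Criscitiello and Boumal (2023). Take $\rho=G=1$ and use $k$ blocks of length $n=\lfloor T/k\rfloor\ge T/(2k)$. Put $\varepsilon=\sqrt{2\ln\cosh(D/2)/n}$.

Each block starts with $\mathcal M_0=\mathcal M$ and with $o_0$ the center of $\mathcal N$. In its $i$-th round, take a geodesic line in $\mathcal M_{i-1}$ through $o_{i-1}$. A fair coin selects one of the two points of this line at distance $\varepsilon$ from $o_{i-1}$; call it $o_i$. Let $\mathcal M_i$ be the totally geodesic hyperplane of $\mathcal M_{i-1}$ that is orthogonal to the line at $o_i$. The loss is $d(\cdot,\mathcal M_i)$, which is gsc-convex and 1-Lipschitz.

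Projection onto the line is non-expansive and maps the two candidate hyperplanes to points $2\varepsilon$ apart. The hyperplanes are therefore at distance $2\varepsilon$, and any learner has expected loss at least $\varepsilon$ in each round.

The point $o_n$ lies in every $\mathcal M_i$, so it has zero loss throughout the block. The hyperbolic Pythagorean theorem gives $\cosh d(o_{i-1},o_n)=\cosh\varepsilon\cdot\cosh d(o_i,o_n)$. Hence
$$\cosh d(o_0,o_n)=\cosh^n\varepsilon\le e^{n\varepsilon^2/2}=\cosh(D/2),$$
so $o_n\in\mathcal N$ is a valid comparator for the block.

The expected regret is at least $kn\varepsilon\ge\sqrt{kT\ln\cosh(D/2)}$. For $D\ge1$, convexity gives $\ln\cosh(D/2)\ge D\ln\cosh(1/2)\ge D/9$. With $kD\ge(D+P)/2$, this proves the claim. ∎

## Appendix D. Technical Lemmas

**Lemma 5** (Bačák, 2014; Sturm, 2003). *Let $X$ be a complete CAT(0) space, such as $\mathcal N$ under Assumption 1.*

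*(a) The distance is jointly gsc-convex on $X\times X$.*

*(b) A continuous gsc-convex function that tends to infinity with the distance from a fixed point attains its minimum.*

*(c) A compactly supported probability measure $\mu$ has a unique Fréchet mean $\bar x=\arg\min_x\int d(x,y)^2\,d\mu(y)$. Every continuous gsc-convex $f$ satisfies $f(\bar x)\le\int f\,d\mu$.*

**Lemma 6** (Bridson and Haefliger, 1999; Petersen, 2006). *Let $\mathcal M$ be a Hadamard manifold.*

*(a) If the sectional curvature is at most $-1$, a right triangle with legs $a,b$ and hypotenuse $\ell$ satisfies $\cosh\ell\ge\cosh a\cosh b$.*

*(b) If the sectional curvature is at least $-1/\rho^2$, then at distance $z>0$ from a point $w$, the Hessian of $d(\cdot,w)$ vanishes in the radial direction and has all eigenvalues in $[0,\rho^{-1}\coth(z/\rho)]$.*

The last lemma is the usual small-loss bound for Hedge (Cesa-Bianchi and Lugosi, 2006), in a form that needs only the differences between losses to be bounded.

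**Lemma 7.** *Suppose $\ell_{t,i}\ge0$ and $\max_i\ell_{t,i}-\min_i\ell_{t,i}\le1$. Run Hedge with rate $\beta$ and prior $\pi$, and let $\hat\ell_t=\sum_iw_{t,i}\ell_{t,i}$. Then, for every $i$,*
$$\sum_t(\hat\ell_t-\ell_{t,i})\le\frac{\ln(1/\pi_i)}\beta+\frac\beta2\sum_t\hat\ell_t.$$

*Proof.* Put $z_i=\ell_{t,i}-\min_j\ell_{t,j}\in[0,1]$, so that $z_i^2\le\ell_{t,i}$. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\ln(1+z)\le z$, we get
$$\ln\sum_iw_{t,i}e^{-\beta\ell_{t,i}}\le-\beta\hat\ell_t+\frac{\beta^2}2\hat\ell_t.$$
The left sides sum over $t$ to $\ln\sum_j\pi_je^{-\beta\sum_t\ell_{t,j}}\ge\ln\pi_i-\beta\sum_t\ell_{t,i}$. Rearranging gives the claim. ∎
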